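# Disjoint Union-Free Generic Sets: A Tverberg Theorem for Partial Orders

Claude

*Autonomous unpublished manuscript*

**Abstract.** The union-free generic (ufg) depth of a partial order is a weighted count of the ufg sets whose closure contains it. These sets may all rely on the same few observations. We ask how many *disjoint* sets of observations can be guaranteed to support one partial order. For $n$ observed partial orders on $m$ items, the answer is $\lceil(1-o(1))\,n/m\rceil$ as $m\to\infty$, uniformly in $n$. Equivalently, the $k$-th Tverberg number of the underlying closure operator is $(1+o(1))(k-1)m$. The best general theorem on convexity spaces loses at least a factor of order $\log m$ here, and we show that every argument based on the Tukey median must lose such a factor. We also prove that nearly extremal samples have approximately the pairwise frequencies of a Condorcet cycle.

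**Keywords:** partial orders, data depth, union-free generic sets, Tverberg's theorem, convexity spaces, Condorcet cycle

## 1. Introduction

*Agreement between disjoint groups* is a basic form of evidence. An experimental finding should survive replication, and a collective preference is more convincing if several separate committees can accept it. In machine learning, a comparison of algorithms should be compatible with several benchmark suites that share no data set.

Blocher, Schollmeyer, Jansen and Nalenz [3] give a framework in which this can be made precise. Each data set yields a partial order (poset) on $m$ algorithms. A group of observations supports all posets between its intersection and its union, and these posets form its *closure*. Guided by Carathéodory's theorem, the authors single out the *union-free generic (ufg) sets* as the simplices of this geometry. Their depth function counts the ufg sets that support a poset, however much these sets overlap. This suggests a question:

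*How many pairwise disjoint ufg sets can be guaranteed to support a common poset?*

In $\mathbb R^D$, the corresponding question is answered by Tverberg's theorem. We show that posets on $m$ items behave asymptotically like points of $\mathbb R^{m-1}$, including the leading constant, and we describe the samples that come close to the bound. This holds although every faithful linear model of the closure operator needs dimension at least $\lfloor m^2/4\rfloor$.

The closest earlier works are of two kinds. The papers [3, 4, 5] study the size of ufg sets, their enumeration and the statistical properties of the depth, but not disjoint ufg sets. The theory of abstract convexity does bound the number $T(m,k)$ of observations that force $k$ disjoint groups. The rank bound of Jamison [10] is quadratic in $m$ here, because the closure system shatters the $m(m-1)$ posets with a single strict pair. Improving on Keller and Smorodinsky [11], Cho, Holmsen, Jung and Liu [7, Theorem 1.3] obtain the bound $O(vh\log h)\,k$. It holds whenever points can be separated from convex sets by halfspaces, where $h$ is the Helly number and $v$ is the VC dimension of the halfspaces. For posets $h=m$, so this bound is of order at least $km\log m$.

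The proof in [7] first chooses a centerpoint and then finds groups that support it. We construct the poset and the groups together. The main step separates two parts of the item set in all $k$ groups at once, using only $O(\sqrt{m\log m})$ observations per group. Few such steps are needed, and the remaining observations can then be assigned at random.

Section 2 recalls the necessary notions, and Section 3 formalizes the question. Section 4 presents the results, and Section 5 lists what remains open. The formal theorems and all proofs are in the appendix.

## 2. Preliminaries

Let $M$ be a set of $m\ge2$ items. A *poset* is a reflexive, antisymmetric and transitive relation on $M$, and $\mathcal P$ is the set of all posets. The closure operator of [2, 3] is

$$\gamma(P)=\Big\{q\in\mathcal P \;\Big|\; \bigcap_{p\in P}p\subseteq q\subseteq\bigcup_{p\in P}p\Big\},\qquad \gamma(\emptyset)=\emptyset .$$

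A set $P\subseteq\mathcal P$ is a *ufg set* if

- (C1) $P\subsetneq\gamma(P)$, and
- (C2) $\gamma(P)$ is not a union of closures of proper subsets of $P$.

A *sample* is a sequence $(p_1,\dots,p_n)$ of posets, with repetitions allowed. We identify an observation with its index. A *subsample* is a set $S\subseteq[n]=\{1,\dots,n\}$, and we write $\gamma(S)=\gamma(\{p_i\mid i\in S\})$. The pairwise frequencies of the sample are recorded by

$$d(a,b)=\tfrac1n\,\#\{i\in[n]\mid (a,b)\notin p_i\}.$$

Transitivity and antisymmetry give

$$d(a,c)\le d(a,b)+d(b,c),\qquad d(a,b)+d(b,a)\ge1\quad\text{for }a\ne b. \tag{1}$$

We use two classical theorems about a real affine space of dimension $D$.

- *Carathéodory's theorem.* A point in the convex hull of a set lies in the convex hull of at most $D+1$ of its points.
- *Tverberg's theorem* [15]. Any sequence of at least $(k-1)(D+1)+1$ points can be partitioned into $k$ parts whose convex hulls have a common point.

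## 3. Tverberg Depth on Posets

In analogy with the Euclidean notion (see [1]), we define the *Tverberg depth* $\mathrm{TD}(q)$ of a poset $q$ as the largest number of pairwise disjoint subsamples whose closures all contain $q$. We write $T(m,k)$ for the least $n$ such that every sample of size $n$ admits a poset with $\mathrm{TD}(q)\ge k$.

This is a packing problem for ufg sets. Indeed, each subsample can be shrunk to a minimal one, $S$, with $q\in\gamma(S)$. If $\#S=1$, then $S$ is a copy of $q$. Otherwise the posets in $S$ are distinct and different from $q$, and $q$ witnesses both (C1) and (C2). So $\mathrm{TD}(q)$ is the number of copies of $q$ plus the largest number of disjoint ufg sets supporting $q$ among the other observations.

For comparison, the *Tukey depth* $\mathrm{HD}(q)$ is the minimum, over all pairs $(a,b)$ with $a\neq b$, of the number of observations that agree with $q$ on whether $(a,b)$ is present. Up to normalization, this is the generalized Tukey depth used in [2]. Every subsample supporting $q$ contains such an observation for each pair. Hence $\mathrm{TD}(q)\le\mathrm{HD}(q)$.

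**Example 1.** Let $M=\{y_1,\dots,y_m\}$, with indices taken modulo $m$. The *Condorcet cycle* consists of the $m$ total orders

$$y_{j+1}<y_{j+2}<\dots<y_{j+m},\qquad j\in[m].$$

Only the $j$-th of them lacks the pair $(y_j,y_{j+1})$, and every poset lacks one of these $m$ pairs. If $n$ observations are spread as evenly as possible over the $m$ orders, every poset therefore has $\mathrm{TD}(q)\le \mathrm{HD}(q)\le\lceil n/m\rceil$. In particular, $T(m,k)\ge(k-1)m+1$. If $m$ divides $n$, this sample has $d(y_a,y_b)=(b-a)/m$ for $1\le a<b\le m$.

## 4. Properties of the Tverberg Depth

### 4.1. The Guaranteed Depth

Our main result is that Example 1 is asymptotically the worst case. The Tverberg depth

> **(P1)** *always reaches $(1-o(1))\,n/m$.*

More precisely, put $E(m)=256\,m^{3/4}(\ln m)^{5/4}$. Theorem 5 shows that, for all $m,k\ge2$,

$$(k-1)m+1\;\le\;T(m,k)\;\le\;\big\lceil(k-1)\,(m+E(m))\big\rceil .$$

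Thus the depth that can be guaranteed for samples of size $n$ lies between $\lceil n/(m+E(m))\rceil$ and $\lceil n/m\rceil$. No relation between $k$ and $m$ is assumed. In particular, the Calder–Eckhoff inequality $T(m,k)\le(k-1)(T(m,2)-1)+1$ holds up to a factor $1+o(1)$. For general convexity spaces the exact inequality is false [6].

The Condorcet cycle also describes all samples that are almost as bad. This is the

> **(P2)** *stability property.*

Suppose that $m$ is large and that no poset has Tverberg depth above $n/((1-\varepsilon)m)$. Then the items can be numbered so that $d(y_a,y_b)=(b-a)/m+O(\varepsilon)$ for all but $O(\varepsilon m^2)$ pairs $a<b$, see Theorem 6. So a sample whose pairwise frequencies are far from this pattern beats the bound $n/m$ by a constant factor.

A poset $p$ is a *semiorder* if there is a score $f\colon M\to\mathbb R$ such that, for $a\ne b$, we have $(a,b)\in p$ exactly when $f(b)-f(a)>1$, cf. [14]. This covers total orders and comparisons of algorithms by one performance measure with a tolerance threshold. In this special case Tverberg's theorem applies directly, and we obtain

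> **(P3)** *the exact bound $\lceil n/m\rceil$ for samples of semiorders,*

see Proposition 7.

### 4.2. Limits of the Standard Approaches

One might hope to derive (P1) in the same way as (P3). However, the closure operator has

> **(P4)** *no linear model of dimension below $\lfloor m^2/4\rfloor$.*

Here a *linear model* is a map $\mathcal P\to\mathbb R^D$ under which sets with disjoint closures have disjoint convex hulls, see Proposition 8.

The other standard approach starts from a poset of large Tukey depth. This cannot give (P1) either, because

> **(P5)** *the Tukey median can lose a factor of order $\log m$.*

Proposition 9 gives samples of size $\Theta(m\log m)$ in which every maximizer of the Tukey depth has Tverberg depth at most two.

## 5. Conclusion

We determined, asymptotically in the number of items, how many disjoint ufg sets can be guaranteed to support a common poset. We also identified the pairwise frequencies of the nearly extremal samples. Several directions remain.

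**The exact value.** We have not decided whether $T(m,k)=(k-1)m+1$ holds for arbitrary posets. The term $E(m)$ is not optimized and is smaller than $m$ only for very large $m$. For small benchmark studies, only (P3) is numerically informative.

**Computation.** Our construction calls Tverberg's theorem. A direct combinatorial algorithm would make the Tverberg depth more useful in practice.

**Other relational data.** Property (P1) also holds for preorders, which arise when algorithms can tie, and for equivalence relations, which describe clusterings, see Remark 10. It is natural to ask which other closure systems from [5] have the analogous property.

## Appendix A. Proofs of Section 4

Throughout, $k\ge2$ and

$$K=k-1,\qquad \lambda=16\ln m,\qquad g=10\sqrt{m\ln m}.$$

Note that $k\le2K$.

For distinct items $a,b$ there are two *statements*. The positive statement $a\le b$ is satisfied by the posets containing $(a,b)$, and the negative statement $a\not\le b$ by all other posets. A *path* is a sequence $v_0,\dots,v_t$ of distinct items with $t\ge1$, together with the statements $v_{i-1}\le v_i$. A *conflict* is a path together with a *closing statement*, which is either $v_0\not\le v_t$ or $v_t\le v_0$. A poset satisfying the closing statement lacks $(v_0,v_t)$. So every poset violates some statement of each conflict.

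A *labeling* consists of disjoint, possibly empty subsamples $S_1,\dots,S_k$. The observations outside them are *unlabeled*. With respect to a labeling, a statement is

- *binding* if some $S_j$ contains no observation violating it,
- *rare* if fewer than $\lambda K$ unlabeled observations violate it,
- *critical* if it is both binding and rare.

We use the same words for a path or conflict all of whose statements have the property. Labeling further observations never creates a new binding statement.

**Lemma 1.** *A set of statements containing no conflict is satisfied by some poset. If a labeling has no binding conflict, then some poset lies in all of $\gamma(S_1),\dots,\gamma(S_k)$.*

*Proof.* Let $q$ be the reflexive and transitive hull of the positive statements in the set. If $q$ were not antisymmetric, these statements would contain a directed cycle, which is a conflict. If $q$ violated a negative statement $a\not\le b$ of the set, they would contain a path from $a$ to $b$, again giving a conflict. This proves the first claim.

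Now let $q$ satisfy all binding statements. No $S_j$ is empty, since otherwise $a\le b$ and $a\not\le b$ would form a binding conflict. If all members of $S_j$ contain $(a,b)$, then $a\le b$ is binding, so $(a,b)\in q$. If none of them does, then $a\not\le b$ is binding, so $(a,b)\notin q$. Hence $q\in\gamma(S_j)$. ∎

A conflict has at most $m$ statements. Together with Example 1, this shows that the Helly number of the closure system is $m$.

The next lemma deals with all statements that are not rare. It uses the standard random coloring argument for disjoint hitting sets, as in [8].

**Lemma 2.** *If some labeling has no critical conflict, then some poset has Tverberg depth at least $k$.*

*Proof.* Give each unlabeled observation one of $2k$ colors, independently and uniformly. Call a color *good* if every statement that is not rare has a violator of that color. For a fixed color and a fixed such statement, the probability of failure is at most

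$$\exp\!\big(-\lambda K/(2k)\big)\le e^{-\lambda/4}=m^{-4}.$$

There are fewer than $2m^2$ statements, so each color is good with probability at least $1/2$. Hence some coloring has at least $k$ good colors.

Add one good color class to each $S_j$. Every statement that is still binding was critical before. So no binding conflict remains, and Lemma 1 applies. ∎

The following lemma is the main tool. Tverberg's theorem was applied to incidence vectors in [16] to find subfamilies with equal unions, see also [12]. What matters here is that the subfamilies can be small. We achieve this by combining Carathéodory's theorem near a threshold with Maurey's sampling argument [13] away from it.

**Lemma 3.** *Let $W\subseteq M$, and let $A,B\subseteq W$ be nonempty. Let $(F_i)_{i\in J}$ be sets with $A\subseteq F_i\subseteq W\setminus B$, where $\#J>K\,\#W$. Then there are a set $X$ with $A\subseteq X\subseteq W\setminus B$ and disjoint sets $R_1,\dots,R_k\subseteq J$ of size at most $g$ with the following property. For all $j\in[k]$, $a\in X$ and $b\in W\setminus X$, some $i\in R_j$ has $a\in F_i$ and $b\notin F_i$.*

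*Proof.* The incidence vectors $\mathbf 1_{F_i}\in\mathbb R^W$ agree on $A$. So they lie in an affine space of dimension at most $\#W-1$. Tverberg's theorem gives a partition $J_1,\dots,J_k$ of $J$ and a point $x\in[0,1]^W$ in the convex hull of each part. We have $x=1$ on $A$ and $x=0$ on $B$.

Put $h=\lceil\frac12\sqrt{m/\ln m}\,\rceil$ and consider the intervals $[l/h,(l+1)/h)$ for $0\le l<h$. For one of them, the set $Y$ of items whose $x$-value lies in it has size at most $m/h$. Let $\theta$ be the midpoint of this interval, and put

$$X=\{w\in W\mid x(w)>\theta\}.$$

Then $A\subseteq X\subseteq W\setminus B$. Fix $j$. We treat the pairs $(a,b)\in X\times(W\setminus X)$ in two parts.

*Part 1: $a,b\in Y$.* By Carathéodory's theorem in $\mathbb R^Y$, the restriction $x|_Y$ is a convex combination of at most $\#Y+1$ vectors $\mathbf 1_{F_i}|_Y$ with $i\in J_j$. Put these indices into $R_j$. Since $x(a)>x(b)$, one of them has $a\in F_i$ and $b\notin F_i$.

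*Part 2: $a\notin Y$ or $b\notin Y$.* Then $x(a)-x(b)\ge1/(2h)$. Draw $i\in J_j$ according to convex weights that represent $x$. We have

$$\Pr(a\in F_i,\ b\notin F_i)\ge x(a)-x(b)\ge\frac1{2h}.$$

Among $\lceil4h\ln m\rceil$ independent draws, this event fails every time with probability at most $m^{-2}$. There are fewer than $m^2$ pairs, so some outcome serves all of them. Add its indices to $R_j$.

In total,

$$\#R_j\le \frac mh+4h\ln m+2\le4\sqrt{m\ln m}+4\ln m+2\le g. \qquad∎$$

We now translate this into an operation on labelings.

**Lemma 4.** *Let $r\ge1$ be an integer, and let $v_0,\dots,v_t$ be a rare path inside $W\subseteq M$. Suppose that at least $K(\#W+(2r-1)\lambda)$ unlabeled observations lack $(v_0,v_t)$. Then:*

1. *The path has more than $2r+\#W/\lambda$ items.*
2. *There is a set $X\subseteq W$, containing the first $r$ and none of the last $r$ items of the path, with the following property. After labeling at most $2Kg$ further observations, no statement $a\le b$ with $a\in X$ and $b\in W\setminus X$ is binding.*

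*Proof.* Each observation lacking $(v_0,v_t)$ violates one of the $t$ statements of the path. These are rare, so $t\lambda K>K(\#W+(2r-1)\lambda)$. This gives Claim 1.

Let $A$ and $B$ consist of the first and the last $r$ items of the path. Let $J$ be the set of unlabeled observations that lack $(v_0,v_t)$ and satisfy the $2r-2$ path statements inside $A$ and inside $B$. Then

$$\#J\ge K(\#W+(2r-1)\lambda)-(2r-2)\lambda K>K\,\#W.$$

For $i\in J$ put $F_i=\{w\in W\mid(v_0,w)\in p_i\}$. Transitivity gives $A\subseteq F_i$. It also gives $F_i\cap B=\emptyset$, because $(b,v_t)\in p_i$ for all $b\in B$, while $(v_0,v_t)\notin p_i$.

Apply Lemma 3 and add $R_j$ to $S_j$ for every $j$. This labels at most $kg\le2Kg$ observations. If $a\in F_i$ and $b\in W\setminus F_i$, then $(a,b)\notin p_i$ by transitivity. So each statement in Claim 2 now has a violator in every $S_j$. ∎

To bound how often this operation is needed, we count the connected pairs that it destroys. Charging cuts to lost reachability is an idea from the directed multicut literature, see [9].

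**Theorem 5.** *Let $m,k\ge2$. Every sample of size*

$$n\ge(k-1)\big(m+256\,m^{3/4}(\ln m)^{5/4}\big)$$

*admits a poset of Tverberg depth at least $k$. Some sample of size $(k-1)m$ does not.*

*Proof.* The second claim is Example 1. For the first, put

$$r=\lceil\sqrt{mg}\,\rceil\le4\,m^{3/4}(\ln m)^{1/4}.$$

Then $n\ge K(m+4r\lambda)$. Let $\Psi$ be the number of ordered pairs $(a,b)$ for which there is a binding path from $a$ to $b$. We have $0\le\Psi\le m^2$, and $\Psi$ never increases when the labeling is extended.

Start with the empty labeling. We show by induction that, as long as a critical conflict exists, we can perform a *round* that labels at most $2Kg$ observations and decreases $\Psi$ by at least $rm/\lambda$.

Suppose all previous rounds were of this kind. Then there were at most $\lambda m/r$ of them. Since $r^2\ge mg$, they labeled at most $2Kg\lambda m/r\le2Kr\lambda$ observations. So at least $K(m+2r\lambda)$ observations are unlabeled.

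Take a critical conflict with path $v_0,\dots,v_t$. Its closing statement is rare. Hence at least $K(m+(2r-1)\lambda)$ unlabeled observations satisfy it, and these lack $(v_0,v_t)$. Apply Lemma 4 with $W=M$. Afterwards no binding path leads from $X$ to $M\setminus X$.

By Claim 1 of Lemma 4, more than $m/\lambda$ items $u$ of the path are neither among its first $r$ nor among its last $r$ items. Before the round, each such $u$ was reachable by binding paths from the first $r$ items and could reach the last $r$ items. If $u\in X$, it now reaches none of the last $r$ items. If $u\notin X$, it is now reached by none of the first $r$ items. The lost pairs are all distinct, so $\Psi$ decreases by at least $rm/\lambda$. This completes the induction.

Since $\Psi\ge0$, the process stops. At that point there is no critical conflict, and Lemma 2 proves the claim. ∎

For the stability property, we apply Lemma 4 to small sets $W$ and examine the situation in which no further round is possible.

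**Theorem 6.** *For every $0<\varepsilon\le1/20$ there is an $m_0$ such that the following holds for all $m\ge m_0$ and all $n\ge1$. If no poset has Tverberg depth above $n/((1-\varepsilon)m)$, then the items can be numbered $y_1,\dots,y_m$ so that*

$$\Big|\,d(y_a,y_b)-\frac{b-a}{m}\Big|\le18\varepsilon$$

*for all but at most $16\varepsilon m^2$ pairs $a<b$.*

*Proof.* Let $K\ge1$ be the maximal Tverberg depth, and put $k=K+1$. Then $n\ge(1-\varepsilon)Km$. By Lemma 2, every labeling has a critical conflict.

Put $r=\lceil m^{5/6}\rceil$ and $\Delta=m^{9/10}$. Choose $m_0$, depending only on $\varepsilon$, such that for $m\ge m_0$

$$2gm^{1/3}+2r\lambda\le\Delta\le\frac{\varepsilon m}{4},\qquad\Big(\frac{4\lambda}{\varepsilon}+1\Big)(\Delta+1)\le\frac{\varepsilon m}{2}. \tag{2}$$

In particular, $K\Delta\le\varepsilon n/2$. For items $u,v$ define

$$W(u,v)=\{w\in M\mid d(u,w)\le4\varepsilon,\ d(w,v)\le4\varepsilon\}.$$

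Call a path *narrow* if at most $2\varepsilon n$ observations, labeled or not, violate at least one of its statements. If $a$ precedes $b$ on a narrow path, then $d(a,b)\le2\varepsilon$.

*Part 1: Local rounds.* We construct a labeling of at most $2Kgm^{1/3}$ observations such that every narrow critical path $v_0,\dots,v_t$ satisfies

$$n\,d(v_0,v_t)\le K\big(\#W(v_0,v_t)+\Delta\big). \tag{3}$$

Let $\Psi'$ count the ordered pairs joined by a narrow binding path, and start with the empty labeling. Suppose that each previous round labeled at most $2Kg$ observations and decreased $\Psi'$ by at least $r^2$. Then there were at most $m^2/r^2\le m^{1/3}$ rounds.

Let $v_0,\dots,v_t$ be a narrow critical path violating (3), and put $W=W(v_0,v_t)$. The path lies in $W$. By (2), at least $K(\#W+2r\lambda)$ unlabeled observations lack $(v_0,v_t)$. Apply Lemma 4.

Let $a$ be one of the first $r$ items of the path and $b$ one of the last $r$. Every item $w$ on any narrow path from $a$ to $b$ satisfies

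$$d(v_0,w)\le d(v_0,a)+d(a,w)\le4\varepsilon,$$

and likewise $d(w,v_t)\le4\varepsilon$. So such a path stays in $W$ and passes from $X$ to $W\setminus X$. It is therefore no longer binding. Thus $\Psi'$ decreases by at least $r^2$. The process stops with the required labeling.

*Part 2: Segments.* Take a critical conflict for this labeling. Each of its statements has at most $\lambda K+2Kgm^{1/3}\le\varepsilon n/2$ violators in total.

Divide its path into consecutive segments that share their endpoints. End a segment as soon as more than $\varepsilon n$ observations violate one of its statements, or when the path ends. Every segment is narrow. Every segment except possibly the last has more than $\varepsilon n/2\ge\varepsilon Km/4$ unlabeled violators, and hence at least $\varepsilon m/(4\lambda)$ statements. So there are $s\le4\lambda/\varepsilon+1$ segments.

Let $z_0,\dots,z_s$ be their endpoints. For $i\in[s]$ put

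$$d_i=d(z_{i-1},z_i)\le2\varepsilon,\qquad W_i=W(z_{i-1},z_i)\setminus\{z_i\},\qquad\omega_i=\#W_i/m.$$

By (3),

$$(1-\varepsilon)\,d_i\le\omega_i+\frac{\Delta+1}{m}. \tag{4}$$

We claim that, after passing to a run of consecutive segments and renumbering,

$$W_1,\dots,W_s\text{ are pairwise disjoint}\quad\text{and}\quad d(z_0,z_s)\ge1-8\varepsilon. \tag{5}$$

If the sets are already disjoint, this follows from the closing statement, which gives $d(z_0,z_s)\ge1-\varepsilon/2$.

Otherwise, choose $i<j$ and $w\in W_i\cap W_j$ with $j-i$ minimal. Then $d(z_{j-1},w)\le4\varepsilon$ and $d(w,z_i)\le4\varepsilon$. Since $w\ne z_i$, the second inequality in (1) excludes $j-1=i$. Now (1) gives $d(z_{j-1},z_i)\le8\varepsilon$, and hence $d(z_i,z_{j-1})\ge1-8\varepsilon$. The sets $W_{i+1},\dots,W_{j-1}$ are disjoint by minimality. Keeping only these segments proves (5).

*Part 3: The numbering.* By (2), (4) and disjointness, every $I\subseteq[s]$ satisfies

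$$\sum_{i\in I}d_i\le\frac{\sum_{i\in I}\omega_i+\varepsilon/2}{1-\varepsilon}\le\sum_{i\in I}\omega_i+2\varepsilon. \tag{6}$$

For $0\le i\le j\le s$ put $\omega_{i,j}=\omega_{i+1}+\dots+\omega_j$. We claim that

$$\omega_{i,j}-10\varepsilon\le d(z_i,z_j)\le\omega_{i,j}+2\varepsilon. \tag{7}$$

The upper bound follows from (1) and (6) with $I=\{i+1,\dots,j\}$. For the lower bound, apply (6) to the complement of $I$. Together with (1) and (5), this gives

$$1-8\varepsilon\le d(z_0,z_s)\le d(z_i,z_j)+(1-\omega_{i,j})+2\varepsilon.$$

From (5) and (7) we also get $\omega_{0,s}\ge1-10\varepsilon$ and $\omega_i\le12\varepsilon$ for all $i$.

Number the items of $W_1$ first, then those of $W_2$, and so on, with the remaining items last. At most $10\varepsilon m^2$ pairs involve a remaining item. At most $\sum_i(\omega_im)^2/2\le6\varepsilon m^2$ pairs lie in a single $W_i$.

Every other pair $a<b$ has $y_a\in W_i$ and $y_b\in W_j$ with $i<j$. Then $\omega_{i,j-1}\le(b-a)/m\le\omega_{i-1,j}$. By (1), (7) and the definition of the sets $W_i$,

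$$d(y_a,y_b)\le d(z_i,z_{j-1})+8\varepsilon\le\frac{b-a}m+10\varepsilon,$$

$$d(y_a,y_b)\ge d(z_{i-1},z_j)-8\varepsilon\ge\frac{b-a}m-18\varepsilon. \qquad∎$$

It remains to prove Properties (P3) to (P5).

**Proposition 7.** *Any $(k-1)m+1$ semiorders admit a semiorder of Tverberg depth at least $k$. This number is best possible.*

*Proof.* Shift each score so that its coordinates sum to zero. The scores then lie in a space of dimension $m-1$. Tverberg's theorem gives $k$ parts whose convex hulls share a point $x$. Let $q$ be the semiorder with score $x$. Both $f(b)-f(a)>1$ and $f(b)-f(a)\le1$ are convex conditions on $f$. So $q$ satisfies every statement on which a part is unanimous, and thus lies in the closure of each part. Example 1 shows sharpness. ∎

**Proposition 8.** *Every linear model $\mathcal P\to\mathbb R^D$ has $D\ge\lfloor m^2/4\rfloor$.*

*Proof.* Split $M$ into parts $M_1,M_2$ with $N=\#(M_1\times M_2)=\lfloor m^2/4\rfloor$. Every subset of $M_1\times M_2$, together with the diagonal, is a poset. For each pair $e\in M_1\times M_2$, the posets of this form containing $e$ and those lacking $e$ have disjoint closures. So a hyperplane strictly separates their images. These $N$ hyperplanes create $2^N$ regions. In $\mathbb R^D$ they create at most $\sum_{i\le D}\binom Ni$ regions, so $D\ge N$. ∎

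**Proposition 9.** *Let $t\ge2$ and $m=2\binom{2t}{t}$. There is a sample of size $n=(t-1)m/2+t+1$ in which some poset has Tverberg depth at least $t-1$, while every maximizer of the Tukey depth has Tverberg depth at most $2$.*

*Proof.* Let $Z$ be the set of $t$-element subsets of $[2t]$, let $L=\#Z$, and put $M=Z\cup\{c_1,\dots,c_L\}$. In the following orders, each displayed set is an antichain. For each $j\in[L-1]$, take $t-1$ copies of

$$c_{j+1}<\dots<c_L<Z<c_1<\dots<c_j .$$

Each of these posets has Tverberg depth at least $t-1$. For each $i\in[2t]$, add one *special* observation

$$\{z\in Z\mid i\in z\}<c_1<\dots<c_L<\{z\in Z\mid i\notin z\}.$$

Consider the chain $c_1<\dots<c_L$ with all items of $Z$ isolated. On every pair it agrees with at least $t$ special observations. So any maximizer $q$ of the Tukey depth has $\mathrm{HD}(q)\ge t$. Only $t-1$ observations lack $(c_j,c_{j+1})$. Hence $q$ contains all these pairs, and therefore also $(c_1,c_L)$.

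Suppose three disjoint subsamples support $q$. Two of them, $S$ and $S'$, contain at most $t$ special observations each. So there is a $z\in Z$ containing the indices of all special observations in $S$ and of none in $S'$. Every member of $S$ contains $(z,c_1)$, and every member of $S'$ contains $(c_L,z)$. Then $q$ contains $(z,c_1)$, $(c_1,c_L)$ and $(c_L,z)$, which is impossible for a poset. ∎

**Remark 10.** Theorem 5 remains true if $\mathcal P$ is replaced by the set of all preorders or of all equivalence relations on $M$. Allow only closing statements of the form $v_0\not\le v_t$. Then Lemmas 1 to 4 and the proof of Theorem 5 use only reflexivity and transitivity. For equivalence relations, $a\le b$ is binding exactly when $b\le a$ is, so the hull in Lemma 1 is symmetric.

For the lower bound, take $k-1$ copies of each partition $\{y_1,\dots,y_j\},\{y_{j+1},\dots,y_m\}$ with $j\in[m]$, where $j=m$ gives a single block. Each statement of the conflict $y_1\le y_2,\ \dots,\ y_{m-1}\le y_m,\ y_1\not\le y_m$ then has exactly $k-1$ violators.

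## References

[1] N. Amenta, M. Bern, D. Eppstein and S.-H. Teng. Regression depth and center points. *Discrete & Computational Geometry* 23, 2000.

[2] H. Blocher, G. Schollmeyer and C. Jansen. Statistical models for partial orders based on data depth and formal concept analysis. *IPMU*, 2022.

[3] H. Blocher, G. Schollmeyer, C. Jansen and M. Nalenz. Depth functions for partial orders with a descriptive analysis of machine learning algorithms. *ISIPTA*, 2023. arXiv:2304.09872.

[4] H. Blocher, G. Schollmeyer, M. Nalenz and C. Jansen. Comparing machine learning algorithms by union-free generic depth. arXiv:2312.12839.

[5] H. Blocher and G. Schollmeyer. Union-free generic depth for non-standard data. arXiv:2412.14745.

[6] B. Bukh. Radon partitions in convexity spaces. arXiv:1009.2384.

[7] M. Cho, A. F. Holmsen, A. Jung and H. Liu. Strong invariants and Tverberg numbers in convexity spaces. arXiv:2607.29403.

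[8] U. Feige, M. M. Halldórsson, G. Kortsarz and A. Srinivasan. Approximating the domatic number. *SIAM Journal on Computing* 32, 2002.

[9] A. Gupta. Improved results for directed multicut. *SODA*, 2003.

[10] R. E. Jamison-Waldner. Partition numbers for trees and ordered sets. *Pacific Journal of Mathematics* 96, 1981.

[11] C. Keller and S. Smorodinsky. A colorful extension of VC-dimension and geometric applications. arXiv:2607.10496.

[12] B. Lindström. A theorem on families of sets. *Journal of Combinatorial Theory, Series A* 13, 1972.

[13] G. Pisier. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*, 1980–1981.

[14] D. Scott and P. Suppes. Foundational aspects of theories of measurement. *Journal of Symbolic Logic* 23, 1958.

[15] H. Tverberg. A generalization of Radon's theorem. *Journal of the London Mathematical Society* 41, 1966.

[16] H. Tverberg. On equal unions of sets. In *Studies in Pure Mathematics*, Academic Press, 1971.
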